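\documentclass[3p,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks
\begin{document}

\begin{frontmatter}

\title{One estimate for global $\mu$-stability and finite-time control of octonion-valued neural networks with unbounded delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Liu gave weighted row-sum criteria for the global $\mu$-stability and the finite-time control of octonion-valued neural networks. In their setting the activations have bounded nonnegative partial derivatives, and the delays may be asynchronous and unbounded, with growth matched to the rate $\mu$. We derive both criteria in full from one estimate. Its proof adds a constant $\varepsilon\ge0$ to the norm of the error, multiplies by the rate, and looks at a point where the product is largest. The case $\varepsilon=0$ is $\mu$-stability. The case $\varepsilon>0$ is finite-time stability with a bound on the settling time, so the second phase of the earlier proof disappears. The equilibrium comes from Banach's fixed point theorem. We also give a short proof that their adaptive controller reaches its target in finite time when, as they assume, the delay bound tends to infinity.
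\end{abstract}

\end{frontmatter}

\section{Introduction}

Neural networks over the complex numbers and the quaternions store several real signals in each neuron. Octonion-valued neural networks (OVNNs), introduced by Popa \cite{popa}, store eight. For all these models one wants to know whether the state approaches an equilibrium, how fast it does so, and whether feedback can bring it to a prescribed point.

When delays are unbounded, convergence need not be exponential. \cite{chen} introduced $\mu$-stability to describe slower rates, and obtained it by following the maximum of the weighted error. \cite{fcj} and \cite{liuchen} gave such rates for nonlinear positive systems, and \cite{lili} recently derived decay estimates from a retarded integral inequality. As for equilibria, \cite{jdpb} showed that a diagonal dominance condition makes a small Euler step contractive in a weighted maximum norm.

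Finite-time convergence has been treated as a further problem. \cite{liuli} and \cite{liu} used the two-phases-method (2PM): one maximum-value function brings the error down to $1$, and another brings it from $1$ to $0$. Wang and Liu \cite{wl} carried these methods over to OVNNs. They obtain the equilibrium by differentiating a companion network and applying the Cauchy criterion. They then use five maximum-value functions to treat $\mu$-stability, finite-time control and adaptive control.

This paper reproves the four theorems of \cite{wl}, with the same numbering.

(1) The two main theorems, on $\mu$-stability and on finite-time control, become cases of one inequality.

Under the hypotheses of either theorem, the error norm $v(t)$ of a solution with initial error $R$ satisfies
\[
v(t)\le\max\Big\{0,\ \frac{R+\varepsilon}{\nu(t)}-\varepsilon\Big\},\qquad \nu(t)=\frac{\mu(\max\{t,T\})}{\mu(T)} .
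\]
Here $T$ does not depend on the solution, and $\varepsilon\ge0$ measures the excess of the sign gain over the constant input it has to cancel. Lyapunov stability, the rate $1/\mu$ and a settling time can all be read off.

The shortest earlier route to these two theorems that we know of combines the contraction of \cite{jdpb}, the maximum argument of \cite{chen}, and the second phase of \cite{liu}. We keep the first two ideas and remove the third. For $\varepsilon=0$ our proof is a compressed form of the argument of \cite{chen}, which is of Halanay type \cite{halanay}, so we claim no new idea for $\mu$-stability alone. The new point is that, after a shift by $\varepsilon$, the same few lines prove the finite-time theorem too. Offsets of the opposite sign are familiar from estimates for systems with inputs, as in \cite{lili}.

(2) The adaptive theorem follows from variation of constants.

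We prove finite-time convergence for all initial gains, assuming as in \cite{wl} that the delay bound tends to infinity. We prove Lyapunov stability when the initial sign gain is at least the size of the constant input, a restriction that cannot be removed.

Section \ref{model} reduces the network to one differential inequality. Section \ref{theory} states the results, Section \ref{simu} works out two examples, and Section \ref{con} concludes. The appendices contain the proofs, which use no result of the papers above.

\begin{notation}
$\mathbb R$ and $\mathbb O$ denote the reals and the octonions, and $\|x\|=\max_i|x_i|$ for a real vector $x$.
\end{notation}

\begin{notation}
We write $\{a\}^+=\max\{a,0\}$. On vectors and matrices, $\{\cdot\}^+$, $|\cdot|$ and inequalities act entrywise.
\end{notation}

\section{Problem model and preliminaries}\label{model}

An octonion $a=\sum_{\ell=0}^7a^\ell e_\ell$ has the coordinate vector $\tilde a=(a^0,\dots,a^7)^T$. Define real $8\times8$ matrices $M^\ell$ by $e_je_h=\sum_\ell M^\ell_{jh}e_\ell$. By bilinearity $(ab)^\ell=\tilde a^TM^\ell\tilde b$, and we need nothing else about the product.

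For $p=1,\dots,n$ and $t\ge0$, the network is
\begin{equation}\label{net}
\dot w_p(t)=-d_pw_p(t)+\sum_{q=1}^na_{pq}f_q(w_q(t))+\sum_{q=1}^nb_{pq}g_q\big(w_q(t-\tau_{pq}(t))\big)+I_p+U_p(t).
\end{equation}
Here $d_p>0$, the quantities $w_p,a_{pq},b_{pq},I_p$ are octonions, $f_q,g_q:\mathbb O\to\mathbb O$, and $U_p$ is a control. The network is \emph{uncontrolled} if $U=0$.

\begin{assumption}\label{ass1}
As maps of $\mathbb R^8$, $f_q$ and $g_q$ are $C^1$, and their Jacobians satisfy $0\le Df_q\le\overline M(q,\lambda)$ and $0\le Dg_q\le\overline M(q,\delta)$ for constant matrices $\overline M(q,\lambda)$ and $\overline M(q,\delta)$. We write $\overline M_h$ for column $h$ of such a matrix.
\end{assumption}

\begin{assumption}\label{ass2}
$0\le\tau_{pq}(t)\le\tau(t)$, where $\tau$ is continuous and $t-\tau(t)\to\infty$.
\end{assumption}

\begin{assumption}\label{ass3}
The rate $\mu:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, and differentiable for large $t$. As $t\to\infty$,
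\[
\mu(t)\to\infty,\qquad \frac{\dot\mu(t)}{\mu(t)}\to\alpha\ge0,\qquad \frac{\mu(t)}{\mu(t-\tau(t))}\to1+\beta\ge1 .
\]
\end{assumption}

In \cite{wl} it is also assumed that $\tau(t)\to\infty$. We use this only in Theorem \ref{t4}.

Index the real coordinates by $i=(p,\ell)$ and $j=(q,h)$, so that $w_i=w_p^\ell$ and $U_i=U_p^\ell$. Fix weights $\Lambda_i>0$ and put
\begin{align*}
A_i&=-d_p+\{\tilde a_{pp}^TM^\ell\}^+\overline M_\ell(p,\lambda)+\sum_{j\ne i}|\tilde a_{pq}^TM^\ell|\,\overline M_h(q,\lambda)\frac{\Lambda_j}{\Lambda_i},\\
B_i&=\sum_{j}|\tilde b_{pq}^TM^\ell|\,\overline M_h(q,\delta)\frac{\Lambda_j}{\Lambda_i}.
\end{align*}
Let $B_i^+$ be the second sum with $\{\cdot\}^+$ in place of $|\cdot|$ in the term $j=i$. Thus $0\le B_i^+\le B_i$. The expressions in the criteria of \cite{wl} are exactly
\[
T_\ell(p)=\Lambda_i(A_i+B_i^+),\qquad \overline T_\ell(p,\alpha,\beta)=\Lambda_i\big(A_i+\alpha+(1+\beta)B_i\big).
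\]

Set $x_i=w_i/\Lambda_i$, so that $\|x\|$ is the $\{\Lambda,\infty\}$-norm of $w$ used in \cite{wl}. Define
\[
F_i(x)=\frac1{\Lambda_i}\Big(-d_pw_p+\sum_qa_{pq}f_q(w_q)+I_p\Big)^\ell,\qquad
G_i(x)=\frac1{\Lambda_i}\Big(\sum_qb_{pq}g_q(w_q)\Big)^\ell .
\]
Then (\ref{net}) reads $\dot x_i=F_i(x)+G_i(x^{[p]})+U_i/\Lambda_i$, where $x^{[p]}_j(t)=x_j(t-\tau_{pq}(t))$.

\begin{lemma}\label{lip}
Under Assumption \ref{ass1} there is $k>0$ such that, for every $i$, the functions
\[
kx_i+F_i(x),\qquad G_i(x),\qquad kx_i+F_i(x)+G_i(x)
\]
are Lipschitz for $\|\cdot\|$, with constants $k+A_i$, $B_i$ and $k+A_i+B_i^+$ respectively.
\end{lemma}

\noindent\emph{Proof.} For a row $c$ and columns $0\le u\le\bar u$, we have $cu\le\{c\}^+\bar u$ and $|cu|\le|c|\bar u$. The derivative of $(a_{pq}f_q(w_q))^\ell$ in $w_q^h$ is such a product, with $c=\tilde a_{pq}^TM^\ell$ and $\bar u=\overline M_h(q,\lambda)$, and similarly for $b_{pq}g_q$. Hence
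\[
\partial_iF_i+\sum_{j\ne i}|\partial_jF_i|\le A_i,\qquad \sum_j|\partial_jG_i|\le B_i,\qquad \partial_iG_i+\sum_{j\ne i}|\partial_jG_i|\le B_i^+ .
\]
Take $k>\max_i\sup_x(|\partial_iF_i|+|\partial_iG_i|)$. The first and third functions then have a positive derivative in $x_i$. So each of the three gradients has $1$-norm at most the stated constant, and the mean value theorem applies. \hfill$\square$

\medskip
Fix a target $\hat Z\in\mathbb O^n$, with scaled coordinates $z$. Write $\hat w=w-\hat Z$, $y=x-z$ and $\hat I_i=\Lambda_i(F_i(z)+G_i(z))$. The target is an equilibrium of the uncontrolled network exactly when $\hat I=0$. The controller of \cite{wl} is
\begin{equation}\label{ctrl}
U_i=-\mathrm{sign}(\hat w_i)\big(\kappa_i|\hat w_i|+\hat\kappa_i\big).
\end{equation}
Zero gains give the uncontrolled network.

Let $-r=\min_{t\ge0}(t-\tau(t))$. A \emph{solution} is continuous on $[-r,\infty)$, is locally absolutely continuous on $[0,\infty)$, and satisfies the equations almost everywhere (a.e.). We let $\mathrm{sign}(0)$ take any value in $[-1,1]$, so sliding motions are included. As in \cite{wl}, we do not discuss the existence of solutions; our statements hold for all of them. Put
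\[
v(t)=\|y(t)\|,\qquad m(t)=\max_{t-\tau(t)\le s\le t}v(s),\qquad R=\max_{-r\le s\le0}v(s),\qquad \sigma_i=\frac{\hat\kappa_i-|\hat I_i|}{\Lambda_i}.
\]
Both $v$ and $m$ are continuous. The error obeys
\begin{equation}\label{err}
\dot y_i=-ky_i+\big[kx_i+F_i(x)-kz_i-F_i(z)\big]+\big[G_i(x^{[p]})-G_i(z)\big]+\frac{\hat I_i+U_i}{\Lambda_i}.
\end{equation}
Multiply by $\mathrm{sign}(y_i)$ and bound the two brackets by Lemma \ref{lip}. For a.e.\ $t>0$ with $y_i(t)\ne0$,
\begin{equation}\label{D}
\frac d{dt}|y_i|\le-(k+\kappa_i)|y_i|+(k+A_i)v+B_im-\sigma_i .
\end{equation}
This holds whether or not the gains depend on time.

\begin{definition}
An equilibrium $\hat Z$ is globally $\mu$-stable if $\mu(t)v(t)$ is bounded on $[0,\infty)$ for every solution.
\end{definition}

\begin{definition}
The target $\hat Z$ is Lyapunov stable if, for each $\eta>0$, every solution with sufficiently small $R$ has $v<\eta$ at all times. It is finite-time stable if, in addition, every solution equals $\hat Z$ from some time on.
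\end{definition}

\section{Main results}\label{theory}

\subsection{Existence and uniqueness of the equilibrium point}

\begin{theorem}\label{t1}
Let Assumption \ref{ass1} hold, and suppose that for some $\Lambda>0$ we have $A_i+B_i^+<0$ for all $i$. Then the uncontrolled network (\ref{net}) has exactly one equilibrium.
\end{theorem}

Appendix A gives the proof, by the Euler step used in \cite[Theorem 2]{jdpb}.

\subsection{$\mu$-stability of OVNN}

The following estimate serves this subsection and the next.

\begin{lemma}\label{key}
Let Assumptions \ref{ass1}--\ref{ass3} hold. Suppose that the gains in (\ref{ctrl}) are constant and that, for all $i$,
\begin{equation}\label{gain}
\kappa_i>A_i+\alpha+(1+\beta)B_i
\end{equation}
and $\hat\kappa_i\ge|\hat I_i|$. Put $\varepsilon=\min_i\sigma_i/(\kappa_i-A_i-B_i)\ge0$. Then there is $T\ge0$ with $\mu(T)>0$ such that every solution satisfies, for all $t\ge0$,
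\begin{equation}\label{est}
v(t)\le\Big\{\frac{R+\varepsilon}{\nu(t)}-\varepsilon\Big\}^+,\qquad\text{where}\quad \nu(t)=\frac{\mu(\max\{t,T\})}{\mu(T)} .
\end{equation}
\end{lemma}

\begin{theorem}\label{t2}
Let Assumptions \ref{ass1}--\ref{ass3} hold, and suppose that for some $\Lambda>0$ we have $A_i+\alpha+(1+\beta)B_i<0$ for all $i$. Then the uncontrolled network (\ref{net}) has a unique equilibrium, which is globally $\mu$-stable. More precisely, $\mu(t)v(t)\le\mu(T)R$ for all $t\ge0$, with $T$ independent of the solution.
\end{theorem}

Both statements are proved in Appendix B. The choices $\mu(t)=e^{\alpha t}$ and $\mu(t)=t^\gamma$ recover the two special cases in \cite{wl}.

\begin{corollary}
Let Assumption \ref{ass1} hold and $U=0$, and measure $v$ from the equilibrium.

(a) If $0\le\tau_{pq}(t)\le\tau$ for a constant $\tau$, and some $\alpha>0$ satisfies $A_i+\alpha+e^{\alpha\tau}B_i<0$ for all $i$, then $v(t)=O(e^{-\alpha t})$.

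(b) If $0\le\tau_{pq}(t)\le\omega t$ with $0<\omega<1$, and some $\gamma>0$ satisfies $A_i+(1-\omega)^{-\gamma}B_i<0$ for all $i$, then $v(t)=O(t^{-\gamma})$.
\end{corollary}

\subsection{Finite-time control for OVNN}

Now the target $\hat Z$ is arbitrary.

\begin{theorem}\label{t3}
Let Assumptions \ref{ass1}--\ref{ass3} hold. Suppose that for some $\Lambda>0$ the constant gains in (\ref{ctrl}) satisfy (\ref{gain}) and $\hat\kappa_i>|\hat I_i|$ for all $i$. Then $\hat Z$ is finite-time stable. With $T$ and $\varepsilon$ from Lemma \ref{key}, we have $v(t)\le R$ for all $t$, and
\[
v(t)=0\quad\text{whenever}\quad\mu(t)\ge\mu(T)(1+R/\varepsilon).
\]
\end{theorem}

This too is proved in Appendix B.

\begin{remark}
The condition on the sign gain in \cite{wl} is $\hat\kappa_i>\Lambda_iB_i+|\hat I_i|$, which implies ours. The two criteria are in fact equivalent, since scaling $\Lambda$ down leaves $A_i$ and $B_i$ unchanged. The extra term comes only from the intermediate level $1$ of 2PM.
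\end{remark}

For unknown parameters, \cite{wl} uses common gains $\kappa_i=\kappa(t)$ and $\hat\kappa_i=\hat\kappa(t)$, which follow the rule of \cite{liu}:
\begin{equation}\label{rule}
\dot{\hat\kappa}=\begin{cases}c_1,&0<m\le1,\\0,&\text{otherwise},\end{cases}
\qquad
\dot\kappa=\begin{cases}c_2\mu v,&m>1,\\c_3v,&m\le1.\end{cases}
\end{equation}

\begin{theorem}\label{t4}
Let Assumptions \ref{ass1}--\ref{ass3} hold and let $\tau(t)\to\infty$. Fix any $\Lambda>0$, any $c_1,c_2,c_3>0$ and any real initial gains. Then every solution of (\ref{net}), (\ref{ctrl}), (\ref{rule}) equals $\hat Z$ from some time on, and both gains are eventually constant. If $\hat\kappa(0)\ge\max_i|\hat I_i|$, then $\hat Z$ is also Lyapunov stable.
\end{theorem}

Appendix C contains the proof. It extracts an integrable quantity from the gain law, as is customary in high-gain adaptive control \cite{ilchmann}.

\begin{remark}
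Lyapunov stability fails if $\hat\kappa(0)<|\hat I_i|$ for some $i$. Since $\dot{\hat\kappa}\le c_1$, the difference $|\hat I_i|-\hat\kappa(t)$ then exceeds a fixed positive number on a fixed interval $[0,t_*]$. Take $y_i(0)\ne0$ with $y_i(0)\hat I_i\ge0$. As long as the error is small, (\ref{err}) makes $|y_i|$ grow at a fixed positive rate on that interval. So the solution leaves a fixed neighbourhood of $\hat Z$, however small $R$ is. For such gains, Theorem 4 of \cite{wl} can only mean finite-time convergence, and that is the conclusion drawn in its proof.
\end{remark}

\begin{remark}
Phase I in \cite[Appendix D]{wl} cancels $|\hat I_i|$ against a large constant $\hat\kappa^*$, although the actual gain $\hat\kappa$ is frozen while $m>1$. Our proof does not need this step.
\end{remark}

\begin{remark}
Only bilinearity of the product is used. Under the corresponding assumptions, Theorems \ref{t1}--\ref{t4} therefore hold over every finite-dimensional real algebra, including the complex numbers, the quaternions and the Clifford algebras.
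\end{remark}

\section{Numerical examples}\label{simu}

Both examples are computed by hand. Take $n=1$, $d_1=1$, $a_{11}=0$, $I_1=e_0$, $f_1(w)=g_1(w)=w$, $\hat Z=0$ and all $\Lambda_i=1$. Then $A_i=-1$ and $\max_i|\hat I_i|=1$. The proof of Lemma \ref{key} gives (\ref{est}) for any weight $\nu$ with the properties listed in its first paragraph, and we use this freedom.

\subsection{A settling time under proportional delay}

Let $b_{11}=2e_1$ and $0\le\tau_{11}(t)\le\tau(t)=t/2$, so that $B_i=2$. The gains $\kappa_i=5$ and $\hat\kappa_i=1.4$ give $\varepsilon=0.1$. The weight $\nu(t)=\max\{1,t\}$ satisfies (\ref{nu}) with $\alpha'=\beta'=1$, and $A_i+\alpha'+(1+\beta')B_i=4<5$. Hence every solution is at the target for $t\ge1+10R$.

\subsection{Sharpness of the estimate}

Let $b_{11}=0$, $\tau=0$, $\kappa_i=1$ and $\hat\kappa_i=1+2\varepsilon$ with $\varepsilon\ge0$. Start at $w_1(0)=Re_0$ with $R>0$. Then $\dot v=-2(v+\varepsilon)$ until $v$ vanishes, so
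\[
v(t)=\{(R+\varepsilon)e^{-2t}-\varepsilon\}^+ .
\]
Every weight $\nu(t)=e^{\alpha't}$ with $0<\alpha'<2$ is admissible, so (\ref{est}) is exact in the limit $\alpha'\to2$. The case $\varepsilon=0$ shows that Theorem \ref{t3} needs the strict inequality $\hat\kappa_i>|\hat I_i|$.

\section{Conclusion}\label{con}

Under the criteria of \cite{wl}, $\mu$-stability and finite-time stability express the same fact: the product $\mu(t)(v(t)+\varepsilon)$ is bounded on the set of times at which the error is nonzero. For $\varepsilon=0$ this is a decay rate. For $\varepsilon>0$ it forces that set of times to be bounded. The adaptive controller is handled by the same inequality (\ref{D}), although our argument gives no explicit settling time for it.

\section*{Appendix A: Proof of Theorem \ref{t1}}

The equilibria are the fixed points of $x\mapsto x+(F(x)+G(x))/k$. By Lemma \ref{lip}, this map of $\mathbb R^{8n}$ has Lipschitz constant at most $1+\max_i(A_i+B_i^+)/k<1$. By Banach's theorem it has exactly one fixed point. \hfill$\square$

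\section*{Appendix B: Proofs of Lemma \ref{key} and Theorems \ref{t2} and \ref{t3}}

\noindent\textbf{Lemma \ref{key}.} Choose $\alpha'>\alpha$ and $\beta'>\beta$ such that $\kappa_i>A_i+\alpha'+(1+\beta')B_i$ for all $i$. By Assumption \ref{ass3}, for large $T$ the weight $\nu$ is nondecreasing, locally Lipschitz, equal to $1$ on $[-r,0]$, and satisfies
\begin{equation}\label{nu}
\dot\nu\le\alpha'\nu\ \text{ a.e.},\qquad \nu(t)\le(1+\beta')\,\nu(t-\tau(t))\ \text{ for all }t\ge0 .
\end{equation}

Fix $t\ge0$. We may assume $v(t)>0$. Let $s$ maximize $\nu\cdot(v+\varepsilon)$ on $[-r,t]$. If $s\le0$, then $\nu(t)(v(t)+\varepsilon)\le R+\varepsilon$, which gives (\ref{est}).

Suppose that $s>0$. Maximality, the monotonicity of $\nu$, and (\ref{nu}) give
\[
v(s)\ge v(t)>0,\qquad m(s)+\varepsilon\le(1+\beta')(v(s)+\varepsilon).
\]
Pick $i$ with $|y_i(s)|=v(s)$, and let $\psi=\nu\cdot(|y_i|+\varepsilon)$. Then $s$ also maximizes $\psi$ on $[-r,t]$. Near $s$ we have $y_i\ne0$, so $\dot\psi\le\nu Q$ a.e.\ there, where $Q$ is $\alpha'(|y_i|+\varepsilon)$ plus the right side of (\ref{D}). The function $Q$ is continuous, and at $s$,
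\begin{align*}
Q&=(A_i+\alpha'-\kappa_i)(v+\varepsilon)+B_i(m+\varepsilon)+\big[(\kappa_i-A_i-B_i)\varepsilon-\sigma_i\big]\\
&\le\big(A_i+\alpha'+(1+\beta')B_i-\kappa_i\big)(v+\varepsilon)<0,
\end{align*}
because the square bracket is nonpositive by the definition of $\varepsilon$. Hence $\psi$ is strictly decreasing near $s$. It is therefore larger just before $s$, a contradiction. \hfill$\square$

\medskip
\noindent\textbf{Theorem \ref{t2}.} Since $A_i+B_i^+\le A_i+\alpha+(1+\beta)B_i<0$, Theorem \ref{t1} gives a unique equilibrium. Take it as the target, so that $\hat I=0$. Lemma \ref{key} applies with zero gains and $\varepsilon=0$, and yields $\mu(t)v(t)\le\mu(T)\nu(t)v(t)\le\mu(T)R$. \hfill$\square$

\medskip
\noindent\textbf{Theorem \ref{t3}.} Here $\varepsilon>0$. The right side of (\ref{est}) is at most $R$, because $\nu\ge1$. It vanishes once $\mu(t)/\mu(T)\ge1+R/\varepsilon$, and this holds for all large $t$ because $\mu\to\infty$. \hfill$\square$

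\section*{Appendix C: Proof of Theorem \ref{t4}}

The function $v$ is locally absolutely continuous on $[0,\infty)$. A nonnegative function that is differentiable at one of its zeros has derivative $0$ there. So $\dot v=0$ a.e.\ on $\{v=0\}$, and $\dot v=\frac d{dt}|y_i|$ a.e.\ on $\{v=|y_i|\}$. Put
\[
\sigma(t)=\min_i\sigma_i(t),\qquad V(t)=\max_{-r\le s\le t}v(s),\qquad L=1+\max_i(|A_i|+B_i)+|\kappa(0)|+|\sigma(0)| .
\]
The gains are nondecreasing and $v\le m\le V$, so (\ref{D}) implies
\begin{align}
\dot v&\le-\kappa v+L(1+V)&&\text{a.e.},\label{E1}\\
\dot v&\le LV-\sigma&&\text{a.e.\ on }\{v>0\}.\label{E2}
\end{align}

\noindent\textbf{The error tends to zero.} Choose $t_0$ with $\mu(t_0)\ge1$. For $t\ge t_0$ we have $\dot\kappa\ge cv$, where $c=\min\{c_2,c_3\}$. For any $K>0$, the function $\rho=\{K-\kappa\}^+v$ is therefore integrable:
\[
\int_{t_0}^\infty\rho\,dt\le\frac1c\int_{t_0}^\infty\{K-\kappa\}^+\dot\kappa\,dt\le\frac{(K-\kappa(t_0))^2}{2c}.
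\]
Since $-\kappa v\le-Kv+\rho$, variation of constants in (\ref{E1}) gives, for $t\ge t_0$,
\[
v(t)\le e^{-K(t-t_0)}v(t_0)+\frac LK\big(1+V(t)\big)+\int_{t_0}^te^{-K(t-s)}\rho(s)\,ds .
\]
With $K=2L$ we get $V(t)\le V(t_0)+\frac12(1+V(t))+\int_{t_0}^\infty\rho$, so $V$ is bounded. For arbitrary $K$, the last term of the display tends to $0$ by dominated convergence, so $\limsup v\le L(1+\sup V)/K$. Thus $v\to0$, and $m\to0$ by Assumption \ref{ass2}.

\medskip
\noindent\textbf{The error vanishes.} For large times, $m\le1$ and $\tau\ge1$. So if $v(s)>0$ at a large time $s$, then $0<m\le1$ on $[s,s+1]$, and $\hat\kappa$ grows by $c_1$ on that interval. Suppose that there are arbitrarily large such $s$. Then $\sigma\to\infty$, and from some time on (\ref{E2}) gives $\dot v\le-1$ a.e.\ on $\{v>0\}$. Hence $v$ reaches $0$ and stays there, a contradiction. So $v$ is eventually $0$. The same is then true of $m$, and by (\ref{rule}) the gains are eventually constant.

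\medskip
\noindent\textbf{Lyapunov stability.} Suppose that $\sigma(0)\ge0$. Let $\theta(s)$ be the measure of $\{v>0\}\cap[0,s]$, and let $c'=c_1/\max_i\Lambda_i$. If $V(t)\le1$, then (\ref{rule}) gives $\sigma\ge c'\theta$ on $[0,t]$, and (\ref{E2}) gives $\dot v\le(LV(t)-c'\theta)\dot\theta$ a.e.\ there. So for $0\le s\le t$,
\[
v(s)\le R+LV(t)\theta(s)-\frac{c'}2\theta(s)^2\le R+\frac{L^2V(t)^2}{2c'} .
\]
Let $0<\eta\le\min\{1,c'/L^2\}$ and $R<\eta/2$. The last bound rules out $V(t)=\eta$. As $V$ is continuous and $V(0)=R$, we have $V<\eta$ at all times. \hfill$\square$

\end{document}
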